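\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Subdifferentiability, identifiability, and normability of locally
convex spaces under the Proper Forcing Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assuming the Proper Forcing Axiom, we prove that a quasi-barreled locally
convex space is a Banach space whenever Rockafellar's sum theorem holds in it,
or all its maximal monotone operators are identifiable, or every proper lower
semicontinuous convex function on it has a subgradient at some point. For an
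arbitrary locally convex space the conclusion holds for the strong topology.
No separability, basis, or completeness is assumed. The result cannot be
proved in ZFC alone.
\end{abstract}

\section{Introduction and preliminaries}

Our purpose is to find how far beyond Banach spaces the two basic theorems on
maximal monotone operators can reach. Both are due to Rockafellar: convex
subdifferentials are maximal monotone in Banach spaces \cite{R1}, and the sum
theorem holds in reflexive Banach spaces \cite{R2}. Neither conclusion mentions
a norm. Voisei \cite{V1} developed, in locally convex spaces, the local
properties that every maximal monotone operator must have if the sum theorem is
to hold. In \cite[Section 4]{V2} he asked which locally convex spaces satisfy
the conditions (N), (P), (M) listed below.

The published negative results concern particular spaces or classes of spaces.
Building on Klee \cite{K}, Br{\o}ndsted and Rockafellar \cite{BR} found a
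nowhere subdifferentiable proper lower semicontinuous convex function.
Related examples in incomplete normed spaces appear in \cite{BT,F,W}.
Recently Yang \cite{Y} disproved the sum theorem in Banach spaces containing
$c_0$ or $\ell^1$, and Bo\c{t} \cite{B} observed that on $c_0$ a maximal
monotone operator can have a non-convex domain closure. Here we treat all
locally convex spaces at once, under the Proper Forcing Axiom (PFA).

Throughout, $X$ is a real Hausdorff locally convex space (LCS) with dual
$X^*$. We write $\Gamma(X)$ for the proper lower semicontinuous (lsc) convex
functions on $X$, $\mathfrak M(X)$ for the maximal monotone operators
$T:X\rightrightarrows X^*$, $D(T)$ for the domain of $T$, and $N_C$ for the
normal cone to $C$. Operators are identified with their graphs. A pair
$(x,x^*)$ is \emph{monotonically related} (m.r.) to $T$ if
$\pr{x-a}{x^*-a^*}\ge0$ for all $(a,a^*)\in T$. As in \cite{V1}, $T$ is
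\emph{identifiable} if, for every open convex $V$ meeting $D(T)$, each element
of $V\times X^*$ that is m.r.\ to $T\cap(V\times X^*)$ belongs to $T$.
Consider the following conditions on $X$.
\begin{itemize}
\item[(S)] $A+B\in\mathfrak M(X)$ whenever $A,B\in\mathfrak M(X)$ and
$D(A)\cap\operatorname{int}D(B)\ne\emptyset$.
\item[(I)] Every $T\in\mathfrak M(X)$ is identifiable.
\item[(C)] $\overline{D(T)}$ is convex for every $T\in\mathfrak M(X)$.
\item[(M)] $\partial f\in\mathfrak M(X)$ for every $f\in\Gamma(X)$.
\item[(N)] $N_C\in\mathfrak M(X)$ for every non-empty closed convex $C\subset X$.
\item[(P)] $\partial f\ne\emptyset$ for every $f\in\Gamma(X)$.
\end{itemize}
Clearly (M) implies (N) and (P). The implications
(S) $\Rightarrow$ (I) $\Rightarrow$ (C) follow from
\cite[Theorems 32(iii) and 9]{V1}, because $N_C\in\mathfrak M(X)$ when $C$ is
closed convex with non-empty interior \cite[Corollary 4]{V2}.

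\begin{theorem}\label{main}
Assume PFA. Let $X$ be a LCS that satisfies at least one of the six conditions
above. Then $X$ has a bounded barrel whose gauge is a complete norm, and this
norm defines the strong topology $\beta(X,X^*)$. If, in addition, $X$ is
quasi-barreled (for example barreled or bornological), then $X$ is a Banach
space in its own topology.
\end{theorem}

\begin{corollary}\label{cor}
Assume PFA.

\emph{(i)} For a quasi-barreled LCS $X$, each of \emph{(M), (N), (P)} holds iff
$X$ is a Banach space.

\emph{(ii)} For a reflexive LCS $X$, each of the six conditions holds iff $X$
is a Banach space.
\end{corollary}

Some restriction on the topology is needed in the last assertion of
Theorem \ref{main}, since (M) also holds for the weak topology of a Banach
space. Some axiom beyond ZFC is needed as well; see Remark \ref{ind}.

The paper is organized as follows. Section 2 derives from (P) a substitute for
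the Baire category theorem and describes an uncountable configuration that is
incompatible with (P). Section 3 produces that configuration by forcing when
there is no bounded barrel. Section 4 contains the proofs of the results
stated above, and Section 5 lists open problems.

\medskip

For set theory we refer to \cite[Chapters 8 and 31]{J}. As usual, $H(\theta)$
consists of the sets hereditarily of size less than $\theta$, and $\prec$
denotes elementary submodels. The words \emph{club} and \emph{stationary} refer
to the space $[H]^\omega$ of countable subsets of a set $H$. We use these
standard facts.
\begin{itemize}
\item Countable intersections of clubs are clubs.
\item (Pressing down) A map $\phi$ defined on a stationary set, with
$\phi(M)\in M$, is constant on a stationary subset.
\item If $N\prec H(\theta)$ is countable, then every countable element of $N$
is a subset of $N$. If also $H\in N$, then $N\cap H$ belongs to every club of
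$[H]^\omega$ that lies in $N$.
\end{itemize}
A poset $\mathbb P$ is \emph{proper} if the following holds for all large
regular $\chi$ and all countable $N^*\prec H(\chi)$ containing $\mathbb P$ and
some fixed parameters. Every $p\in\mathbb P\cap N^*$ has an extension $q\le p$
such that, for each dense open $\mathcal O\in N^*$, every $s\le q$ in
$\mathcal O$ is compatible with a member of $\mathcal O\cap N^*$. PFA states
that, given $\aleph_1$ dense subsets of a proper poset, some filter meets them
all. It is consistent relative to a supercompact cardinal.

\section{Definitions and properties}

In this section and the next, $(E,F)$ is a separated dual system and
topological terms refer to the weak topologies. A \emph{disc} is a non-empty
closed, bounded, absolutely convex set. We assume throughout both sections that
\[
E\text{ satisfies (P)}.
\]
Then $F$ satisfies (P) too, since $\partial g=(\partial g^*)^{-1}$ for
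$g\in\Gamma(F)$. Hence every statement has a twin in which $E$ and $F$ are
interchanged, and we use both. The results of this section are proved in ZFC.

\begin{lemma}\label{series}
Let $u_n\in E$ and $\varepsilon_n,d_n>0$, $n\ge1$, with
$\sum\varepsilon_nd_n<\infty$. There is $(x,y)\in E\times F$ such that, for every
$v\in F$ and every finite $J\subset\{n\mid\pr{u_n}{y}<d_n\}$,
\begin{equation}\label{star}
\pr xv\ge\sum_{n\in J}\varepsilon_n\pr{u_n}v-
\sum_{n\notin J}\varepsilon_n|\pr{u_n}v|.
\end{equation}
\end{lemma}

\begin{proof}
The function $g=\sum\varepsilon_n(d_n-\pr{u_n}{\cdot})_+$ is convex, lsc, and
finite at $0$. Take $-x\in\partial g(y)$. For small $t>0$, replacing $y$ by
$y+tv$ changes the $n$th term by exactly $-t\varepsilon_n\pr{u_n}v$ if $n\in J$,
and by at most $t\varepsilon_n|\pr{u_n}v|$ otherwise. Now use
$-t\pr xv\le g(y+tv)-g(y)$.
\end{proof}

\begin{lemma}\label{discs}
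For every disc $D\subset E$, the space $\spn D$ is complete under the gauge of
$D$. Consequently every barrel in $E$ absorbs every disc, and the coupling is
bounded on every product of two bounded sets.
\end{lemma}

\begin{proof}
Let $(u_n)\subset D$, and apply Lemma \ref{series} with
$\varepsilon_n=2^{-n}$, $d_n=n$. Since $y$ is bounded on $D$, there is $m$ with
$\pr{u_n}y<n$ for $n\ge m$. By \eqref{star}, the linear form
\[
v\mapsto\pr xv-\sum_{n\ge m}2^{-n}\pr{u_n}v
\]
is non-negative, hence zero, on $\{u_1,\dots,u_{m-1}\}^\perp$. So it is a
linear combination of $u_1,\dots,u_{m-1}$, and $\sum2^{-n}u_n$ converges weakly
in $E$. The remainder after $k$ terms lies in $2^{-k}D$, so the series converges
in the gauge. This proves completeness. By Baire's theorem every barrel absorbs
$D$. The last assertion follows because polars of bounded sets are barrels.
\end{proof}

\begin{lemma}\label{bound}
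For every sequence $(u_n)\subset E$ there are $d_n\ge1$ such that each $v\in F$
satisfies $\pr{u_n}v<d_n$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Let $g=\sum2^{-n}\exp(-\pr{u_n}{\cdot})\in\Gamma(F)$, take
$-x\in\partial g(y)$, and set $d_n=2^n\exp|\pr{u_n}y|$. Suppose that
$\pr{u_n}v\ge d_n$ for all $n\ge m$. The terms of $g$ with $n\ge m$ do not
increase in the direction $v$. Hence the subgradient inequality gives
\[
\pr xv\ge\sum_{n\le k}2^{-n}e^{-\pr{u_n}y}\pr{u_n}v,\qquad k\ge m.
\]
The right side tends to $+\infty$ with $k$, a contradiction.
\end{proof}

For a finite $G\subset E$ and $y\in F$, put $|y|_G:=\sum_{u\in G}|\pr uy|$.

\begin{definition}
A set $T\subset F$ is \emph{free} if $\{y/(1+|y|_G)\mid y\in T\}$ is unbounded
for every finite $G\subset E$.
\end{definition}

Two observations are immediate.
\begin{itemize}
\item[(F1)] A set that is not free lies in the span of a disc.
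\item[(F2)] If, for every finite $G$, the set $T$ has an unbounded subset on
which $|\cdot|_G$ is bounded, then $T$ is free.
\end{itemize}

The next result is a gliding hump argument. A subgradient takes the place of
the sum of a series, which need not exist.

\begin{proposition}\label{hump}
Let $\mathcal T$ be a countable family of free subsets of $F$ and let
$E_0\subset E$ be countable. There is $x\in E$ such that $a+x$ is unbounded
above on $T$ for all $a\in E_0$ and $T\in\mathcal T$.
\end{proposition}

\begin{proof}
We may suppose that $E_0\times\mathcal T\ne\emptyset$. List its elements as
$(a_n,T_n)_{n\ge1}$, each infinitely often. Choose $u_n\in E$ recursively so
that, with $G_n=\{a_n,u_1,\dots,u_{n-1}\}$,
\[
\sup_{v\in T_n}\frac{\pr{u_n}v}{1+|v|_{G_n}}=+\infty .
\]
For each $(a,T)$ apply Lemma \ref{bound} to the subsequence of those $u_n$ with
$(a_n,T_n)=(a,T)$. This defines $d_n\ge1$ for every $n$. Next choose
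$\varepsilon_1,v_1,\varepsilon_2,v_2,\dots$, in this order, with $v_n\in T_n$ and
\[
0<\varepsilon_n\le\frac{2^{-n}}{d_n},\qquad
\varepsilon_n|\pr{u_n}{v_i}|\le2^{-n}\ \ (i<n),\qquad
\varepsilon_n\pr{u_n}{v_n}\ge(n+2)(1+|v_n|_{G_n}).
\]
Let $(x,y)$ be given by Lemma \ref{series}. If $\pr{u_n}y<d_n$, then
\eqref{star} with $J=\{n\}$ yields
\[
\pr{a_n+x}{v_n}\ge\varepsilon_n\pr{u_n}{v_n}-2|v_n|_{G_n}-1\ge n .
\]
By the choice of $d_n$, this happens infinitely often for each $(a,T)$.
\end{proof}

Condition (L3) below is the classical Luzin condition from the theory of gaps.

\begin{definition}
A \emph{positive Luzin system} consists of a family
$(x_i,y_i)_{i\in I}$ in $E\times F$, with $I$ uncountable, and of sets
$A_n,B_n\subset I$ with $A_n\cap B_n=\emptyset$, $n\ge0$, such that
\begin{itemize}
\item[(L1)] $\pr{x_i}{y_j}\ge1$ for all $i,j\in I$;
\item[(L2)] $\pr{x_i}{y_j}\ge4^n$ for all $i\in A_n$, $j\in B_n$;
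\item[(L3)] for any two distinct elements of $I$ there is $n$ such that one of
them is in $A_n$ and the other is in $B_n$.
\end{itemize}
\end{definition}

\begin{proposition}\label{luzin}
There is no positive Luzin system in $(E,F)$.
\end{proposition}

\begin{proof}
Given such a system, define
\[
g(y):=\sum_{n\,:\,A_n\neq\emptyset}2^{-n}\sup_{i\in A_n}\,(n-\pr{x_i}y)_+ .
\]
Then $g\in\Gamma(F)$, because $g(0)<\infty$. Take $x\in\partial g(y)$. There are
an integer $k$ and an infinite $J\subset I$ with $|\pr{x_i}y|\le k$ and
$|\pr x{y_i}|\le k$ for $i\in J$. Some two distinct elements of $J$ belong to
exactly the same sets among $A_n,B_n$, $n\le k$. By (L3) we obtain $n>k$,
$i\in J\cap A_n$, and $j\in J\cap B_n$.

Replace $y$ by $y+4^{-n}y_j$. By (L1) no term of $g$ increases. The $n$th
supremum is at least $n-k\ge1$ at $y$, so by (L2) it drops by at least $1$. Thus
\[
-4^{-n}k\le4^{-n}\pr x{y_j}\le g(y+4^{-n}y_j)-g(y)\le-2^{-n},
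\]
which is impossible for $n>k$.
\end{proof}

\section{Normability via forcing}

This section is devoted to the following result.

\begin{theorem}\label{core}
Assume PFA. If $E$ satisfies \emph{(P)}, then $E$ has a bounded absorbing subset.
\end{theorem}

Suppose that $E$ has no such subset. Taking polars, neither has $F$. We shall
construct a proper poset that adds a positive Luzin system. It uses
Todorcevic's method of elementary submodels as side conditions
\cite[Chapter 8]{T1}. The main difficulty is to make several couplings large
and \emph{positive} at the same time. This is done in Lemma \ref{joint}.

Our supposition enters only through this observation:
\begin{equation}\label{abs}
\text{if }S\subset E\text{ is a barrel and }G\subset F\text{ is finite, then }
S\cap G^\perp\text{ is free}.
\end{equation}
Indeed, for finite $G'\subset F$ the set $S\cap(G\cup G')^\perp$ is absorbing in
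a subspace of finite codimension. Hence it is unbounded, and (F2) applies.

\medskip\noindent\textbf{Cells.}
Fix a regular uncountable $\kappa$ such that $H:=H(\kappa)$ contains the dual
system and the power sets of $E$ and $F$. Let $\mathscr C$ be the club of
countable $M\prec H$ that contain the dual system. For $M\in\mathscr C$ use
Proposition \ref{hump} to fix $x_M\in E$ such that
\begin{equation}\label{gen}
a+x_M\text{ is unbounded above on }T,\quad\text{for all }a\in E\cap M
\text{ and all free }T\subset F\text{ with }T\in M .
\end{equation}
Let $\Delta_E$ be the set of those $P\in\mathscr C$ for which some disc
$D_P\subset E$ has this property:
\begin{equation}\label{cof}
\text{every }h\in P\text{ belongs to some }M\in\mathscr C\cap P
\text{ with }x_M\in P\cap\spn D_P .
\end{equation}
We define a stationary set $\Sigma_E$ and, for $M\in\Sigma_E$, a vector $o_M$
and a disc $D_M$.
\begin{itemize}
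\item If $\Delta_E$ is stationary, we call $E$ \emph{thick}. We put
$\Sigma_E=\Delta_E$, $o_M=0$, and fix discs as in \eqref{cof}.
\item Otherwise we call $E$ \emph{thin}. We put $\Sigma_E=\mathscr C$,
$o_M=x_M$, and $D_M=\{0\}$.
\end{itemize}

An \emph{$E$-cell} is a triple $K=(M,a,r)$ made of an \emph{index}
$M\in\Sigma_E$, a \emph{shift} $a\in E\cap M$, and a rational \emph{radius}
$r>0$. Its \emph{center} is $a+o_M$ and its \emph{body} is
\[
[K]:=a+o_M+rD_M .
\]
A cell $(M,a',r')$ is a \emph{subcell} of $K$ if $r'\le r$ and
$a'-a\in(r-r')D_M$. This relation is transitive and implies inclusion of the
bodies. The \emph{points} of $K$ are the centers of its subcells. A family of
$E$-cells is \emph{large} if its set of indices is stationary.

The vectors $y_M\in F$, the sets $\Delta_F,\Sigma_F$, and the $F$-cells are
defined symmetrically. We keep the notation $o_M,D_M$ on that side. The spaces
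$E$ and $F$ need not be both thick or both thin.

Fix a regular $\theta>2^{|H|}$. A \emph{model} is a countable
$N\prec H(\theta)$ that contains $H$, the dual system, and all the sets and maps
just fixed. A model that contains the index of a cell also contains the cell,
its subcells, and its points. An index $M$ is \emph{beyond} $N$ if
$N\cap H\subset M$ and $M$ belongs to every club that lies in $N$. By
stationarity, $\Sigma_E$ and $\Sigma_F$ have elements beyond any given model.
By elementarity,
\begin{equation}\label{large}
\text{a family of cells that lies in }N\text{ and has a member with index
beyond }N\text{ is large}.
\end{equation}

\begin{lemma}\label{outer}
Let $K$ be an $E$-cell whose index is beyond a model $N$, and let
$\mathcal T\in N$ be a countable family of free subsets of $F$. Then some point
of $K$ is unbounded above on every member of $\mathcal T$.
\end{lemma}

\begin{proof}
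Write $K=(P,a,r)$. We have $\mathcal T\in N\cap H\subset P$. If $E$ is thin, the
center $a+x_P$ works by \eqref{gen}. If $E$ is thick, apply \eqref{cof} to
$h=(\mathcal T,a)$ to get $M$, and take a rational $t>0$ with
$tx_M\in\frac r2D_P$. Then $(P,a+tx_M,r/2)$ is a subcell of $K$, and its center
$t(a/t+x_M)$ works by \eqref{gen}.
\end{proof}

\begin{lemma}\label{wide}
Suppose that $F$ is thick, $\mathcal S\subset\Sigma_F$ is stationary, and
$k\ge0$. There are $h_1,\dots,h_k\in E$ with the following property. For every
integer $\mu\ge1$ there are $w_1,\dots,w_k\in F$ such that
$\pr{h_i}{w_l}=\mu\delta_{il}$ and
$\{P\in\mathcal S\mid w_1,\dots,w_k\in D_P\}$ is stationary.
\end{lemma}

\begin{proof}
For stationary $\mathcal S'\subset\Sigma_F$ and finite $G\subset E$, let
\[
C(\mathcal S',G):=\{v\in G^\perp\mid
\{P\in\mathcal S'\mid v\in D_P\}\text{ is stationary}\}.
\]
We claim that these sets are free. They decrease as $G$ grows, so by (F2) it is
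enough to show that each is unbounded.

Assume that $C=C(\mathcal S',G)$ is bounded, and let $S\subset E$ be its
absolute polar, which is a barrel. Take $P\in\mathcal S'$ with $S,G\in P$. By
\eqref{cof}, choose successively $M_0,\dots,M_{|G|}\in\mathscr C\cap P$ such
that $y_{M_i}\in P\cap\spn D_P$ and $M_i$ contains
\[
S_i:=S\cap\{y_{M_0},\dots,y_{M_{i-1}}\}^\perp .
\]
By \eqref{abs} and \eqref{gen}, $y_{M_i}$ is unbounded on $S_i$. Looking at the
last non-zero coefficient, we see that every non-trivial linear combination of
the $y_{M_i}$ is unbounded on $S$. One such combination $v_P$ lies in
$G^\perp$. By elementarity we may take $v_P\in P$, and after a rational
rescaling $v_P\in D_P$. By pressing down, $v_P$ has a constant value $v$ on a
stationary set. Then $v\in C$, so $|v|\le1$ on $S$. This contradiction proves
the claim.

We now use induction on $k$, the case $k=0$ being trivial. Given
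$h_1,\dots,h_k$, fix for each $\mu$ vectors $w_1^\mu,\dots,w_k^\mu$ that work
for $2\mu$, and let $\mathcal S_\mu$ be the corresponding stationary set. By
Proposition \ref{hump}, some $h=h_{k+1}$ is unbounded above on all the sets
$C(\mathcal S_\mu,\{h_1,\dots,h_k\})$. In the $\mu$th of these sets pick $v$
with $\pr hv\ge\mu+\sum_l|\pr h{w_l^\mu}|$, and put
\[
w_l=\frac12\Big(w_l^\mu-\frac{\pr h{w_l^\mu}}{\pr hv}\,v\Big)\quad(l\le k),
\qquad w_{k+1}=\frac{\mu}{\pr hv}\,v .
\]
These vectors satisfy the required equations. They lie in $D_P$ for the
stationarily many $P\in\mathcal S_\mu$ with $v\in D_P$.
\end{proof}

\begin{lemma}\label{joint}
Let $N$ be a model and let $K_1,\dots,K_k$ be $E$-cells. Suppose that the index
of each $K_j$ is beyond a model $N_j$ with $N,K_1,\dots,K_{j-1}\in N_j$. Then
there are points $x_j$ of $K_j$ with the following property. For every large
family $\mathcal L\in N$ of $F$-cells and every integer $\gamma$, some
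$L\in\mathcal L\cap N$ has a point $y$ with
\[
\pr{x_j}y>\gamma,\qquad j=1,\dots,k .
\]
\end{lemma}

\begin{proof}
For a large $\mathcal L\in N$ we define $Q(\mathcal L)\subset F\cap N$. If $F$
is thin, it is the set of centers of the members of $\mathcal L\cap N$. If $F$
is thick, it is the set of those $y\in F\cap N$ that are points of all the
members of some large subfamily of $\mathcal L$. By pressing down on the shifts
and by elementarity, $Q(\mathcal L)\ne\emptyset$. Also, each element of
$Q(\mathcal L)$ is a point of a member of $\mathcal L\cap N$.

We choose $x_1,\dots,x_k$ inductively so that all the sets
\[
T_j(\mathcal L,\gamma):=\{y\in Q(\mathcal L)\mid\pr{x_i}y>\gamma
\text{ for }1\le i\le j\}
\]
are non-empty. This holds for $j=0$. Suppose that it holds for $j-1$. The sets
$T_{j-1}(\mathcal L,\gamma)$ form a countable family. It belongs to $N_j$,
being definable from $N,x_1,\dots,x_{j-1}$ and the fixed parameters. So
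Lemma \ref{outer} provides $x_j$ once we show that every
$T=T_{j-1}(\mathcal L,\gamma)$ is free.

\smallskip
\emph{Case 1: $F$ is thin.} There is a large $\mathcal L'\subset\mathcal L$ in
$N$ whose members have a common shift $b$. Let $P=N\cap H$ and $h\in P$. The
members of $\mathcal L'$ whose index contains $h$ form a large family in $N$. By
the induction hypothesis for this family, there is $M\in\mathscr C\cap N$ with
$h\in M$ and $b+y_M\in T$. Note that $M,y_M\in P$.

If $T$ were not free, then by (F1) the span of one disc would contain
$T\cup\{b\}$, and hence all these vectors $y_M$. This would give
$P\in\Delta_F$. But $N$ contains a club disjoint from $\Delta_F$, and $P$
belongs to that club.

\smallskip
\emph{Case 2: $F$ is thick.} Fix $y\in T$. There are a rational $r>0$ and a
stationary $\mathcal S\in N$ such that, for each $P\in\mathcal S$, the triple
$(P,y,r)$ is a subcell of a member of $\mathcal L$. Choose $\eta>0$ with
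$\pr{x_i}y-r\eta>\gamma$ for $i<j$. Let $G\subset E$ be any finite set that
contains $x_1,\dots,x_{j-1}$, and let $n=|G|+1$. The set $G$ need not be in $N$.

By Lemma \ref{wide} and elementarity, we find $h_1,\dots,h_n\in N$ for
$\mathcal S$, and then $w_1,\dots,w_n\in N$ for any given $\mu$. Since $n>|G|$,
some combination $\sum t_lw_l$ with $\sum|t_l|=1$ lies in $G^\perp$. Replace
the $t_l$ by nearby rationals, keeping $\sum|t_l|=1$. We get $v_\mu\in N$ with
\[
|v_\mu|_G<\eta,\qquad\sum_{l\le n}|\pr{h_l}{v_\mu}|=\mu .
\]
For stationarily many $P\in\mathcal S$ we have $v_\mu\in D_P\cap P$, and then
$(P,y+\frac r2v_\mu,\frac r2)$ is a subcell of $(P,y,r)$. Hence
$y+\frac r2v_\mu\in T$. As $\mu$ varies, these vectors form an unbounded set on
which $|\cdot|_G$ is bounded. By (F2), $T$ is free.
\end{proof}

\noindent\textbf{The poset.}
A \emph{node} is a tuple $\nu=(N,N',M,N'',M')$ in which $N,N',N''$ are models
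and
\[
N\in N',\quad M\in\Sigma_E\text{ is beyond }N',\quad N',M\in N'',\quad
M'\in\Sigma_F\text{ is beyond }N'' .
\]
We call $N$ the \emph{base} of $\nu$. Every model is the base of some node.

A \emph{condition} $p\in\mathbb P$ consists of
\begin{itemize}
\item a finite set $I^p$ of nodes, arranged so that each belongs to the base of
the next;
\item an integer $m^p\ge0$ and, for each $n<m^p$, two disjoint sets
$A_n^p,B_n^p\subset I^p$;
\item for each $\nu=(N,N',M,N'',M')\in I^p$, an $E$-cell $K_\nu^p$ with index
$M$ and an $F$-cell $L_\nu^p$ with index $M'$, both of radius at most
$2^{-m^p}$.
\end{itemize}
We require (L1), (L2), (L3) for $I^p$ and the levels $n<m^p$, whatever the
choice of $x_\nu\in[K_\nu^p]$ and $y_\nu\in[L_\nu^p]$.

We put $q\le p$ if $I^q\supset I^p$, $m^q\ge m^p$, the cells of $q$ at the
nodes of $p$ are subcells of those of $p$, and $A_n^q\cap I^p=A_n^p$,
$B_n^q\cap I^p=B_n^p$ for $n<m^p$.

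\begin{lemma}\label{top}
If $p\in\mathbb P$ belongs to a model $N$, then some $q\le p$ has a node with
base $N$.
\end{lemma}

\begin{proof}
Take a node $\nu=(N,N',M,N'',M')$ and let $m=m^p$. Let $x_0,y_0$ be the centers
of the two cells at some node of $p$. If $p$ has no nodes, take any
$x_0,y_0\in N$ with $\pr{x_0}{y_0}=1$. For a positive integer $t$, attach to
$\nu$ the cells $(M,tx_0,2^{-m-1})$ and $(M',ty_0,2^{-m-1})$.

By (L1) and Lemma \ref{discs}, the coupling between a new body and an old body
is at least $t-O(1)$. Between the two new bodies it is at least $t^2-O(t)$. For
large $t$ all these values exceed $4^m$. Add the level $A_m=\{\nu\}$,
$B_m=I^p$, and halve the old radii.
\end{proof}

\begin{lemma}
The poset $\mathbb P$ is proper.
\end{lemma}

\begin{proof}
Let $N^*\prec H(\chi)$ be countable and contain $\mathbb P$, $H(\theta)$, the
fixed parameters, and a condition $p$. Then $N:=N^*\cap H(\theta)$ is a model.
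Let $q\le p$ be given by Lemma \ref{top}. Consider a dense open
$\mathcal O\in N^*$ and $s\le q$ in $\mathcal O$, and put $m=m^s$.

List in increasing order the nodes $\nu_1,\dots,\nu_k$ of $s$ that are not in
$N$; thus $\nu_1$ has base $N$. Let $c=(K_1,L_1,\dots,K_k,L_k)$ be the sequence
of their cells. The restriction $s_0$ of $s$ to the remaining nodes belongs to
$N$. Let $\mathcal R_{2k}$ be the set of sequences of cells that occur at the
last $k$ nodes of some $s'\in\mathcal O$ which has $m^{s'}=m$ and whose
restriction to its other nodes is $s_0$. Then $c\in\mathcal R_{2k}\in N$.

For $i=2k-1,\dots,0$, let $\mathcal R_i$ consist of the sequences $e$ of $i$
cells for which the family $\{K\mid e^\frown K\in\mathcal R_{i+1}\}$ is large.
These sets belong to $N$. The index of each entry of $c$ is beyond a model
that contains $N$ and the earlier entries. So \eqref{large} and downward
induction show that the initial segment of $c$ of length $i$ is in
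$\mathcal R_i$. In particular, the empty sequence is in $\mathcal R_0$.

Apply Lemma \ref{joint} to $K_1,\dots,K_k$, and its twin to $L_1,\dots,L_k$, to
get points $x_j$ of $K_j$ and $y_j$ of $L_j$. Starting from the empty sequence,
use the conclusion of that lemma $2k$ times, each time for the large family in
$N$ of admissible next entries. We obtain
$(K_1',L_1',\dots,K_k',L_k')\in\mathcal R_{2k}\cap N$ and points $x_i'$ of
$K_i'$, $y_i'$ of $L_i'$ such that
\begin{equation}\label{cross}
\pr{x_i'}{y_j}>4^m,\qquad\pr{x_j}{y_i'}>4^m,\qquad1\le i,j\le k .
\end{equation}
By elementarity this sequence comes from some $s'\in\mathcal O\cap N^*$. All
nodes of $s'$ belong to $N$, so $I^{s'}\cup I^s$ is a chain of nodes.

On this chain put $A_n=A_n^{s'}\cup A_n^s$ and $B_n=B_n^{s'}\cup B_n^s$ for
$n<m$, and add the level
\[
A_m=I^{s'}\setminus I^s,\qquad B_m=I^s\setminus I^{s'} .
\]
Halve the radii in $s_0$. Replace $K_j,L_j,K_i',L_i'$ by subcells centered at
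$x_j,y_j,x_i',y_i'$. By Lemma \ref{discs}, we can take their radii below
$2^{-m-1}$ and so small that \eqref{cross} persists on the bodies.

For two nodes of $s$, or two nodes of $s'$, the requirements (L1)--(L3) are
inherited. For all other pairs they follow from \eqref{cross} and the new level.
We have obtained a common extension of $s$ and $s'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
For $\alpha<\omega_1$, the conditions having a node whose base contains
$\alpha$ are dense, by Lemma \ref{top}. By PFA some filter meets all these dense
sets. Let $I$, $A_n$, $B_n$ be the unions of the corresponding sets over the
filter. Bases are countable, so $I$ is uncountable. By (L3),
$|I^p|\le3^{m^p}$, so $m^p$ is unbounded on the filter.

Fix $\nu\in I$. The bodies $[K_\nu^p]$ form a downward directed family of closed
balls, with arbitrarily small radii, in a translate of a Banach space
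(Lemma \ref{discs}). Hence they have a common element $x_\nu$. Define $y_\nu$ in
the same way. Then $(x_\nu,y_\nu)_{\nu\in I}$ is a positive Luzin system,
contrary to Proposition \ref{luzin}.
\end{proof}

\section{Characterizations}

We first reduce the conditions on monotone operators to (P). No additional axiom
is used for this.

\begin{proposition}\label{red}
Let $X$ be a LCS.

\emph{(i)} If $X$ satisfies \emph{(N)}, then its closed subspaces of codimension
$1$ satisfy \emph{(P)}.

\emph{(ii)} If $X$ satisfies \emph{(C)}, then its closed subspaces of
codimension $2$ satisfy \emph{(P)}.
\end{proposition}

\begin{proof}
Let $E$ be such a subspace, suppose that $f\in\Gamma(E)$ has
$\partial f=\emptyset$, and fix $x_0$ with $f(x_0)<\infty$.

(i) Write $X=\mathbb R\times E$ and $C=\{(t,x)\mid f(x)\le t\}$. Every normal
$(t^*,y)$ to $C$ has $t^*=0$, since otherwise it would yield a subgradient. So
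$((f(x_0)-1,x_0),0)$ is m.r.\ to $N_C$, and it is not in $N_C$.

(ii) Write $X=\mathbb R^2\times E$. Let $C$ be the closure of the convex cone
$\{s(1,t,x)\mid s\ge0,\ f(x)\le t\}$, and let $C^-$ be its negative polar cone.
Then
\[
N_C=\{(z,z^*)\in C\times C^-\mid\pr z{z^*}=0\}.
\]
This operator is maximal monotone. Indeed, if $(z,z^*)$ is m.r.\ to
$C\times\{0\}$, then $z^*\in C^-$ and $\pr z{z^*}\ge0$. If it is also m.r.\ to
$\{0\}\times C^-$, then $z\in C$, and so $\pr z{z^*}=0$.

Let $((s,t,x),(s^*,t^*,y))\in N_C$. Then $s\ge0$ and $t^*\le0$. If both
inequalities were strict, we could rescale to $s=1$, $t^*=-1$ and get
$y\in\partial f(x)$. Thus $st^*=0$. Exchanging $t$ and $t^*$ is a linear
bijection of $X\times X^*$ that preserves the coupling, so
\[
T:=\{((s,t^*,x),(s^*,t,y))\mid((s,t,x),(s^*,t^*,y))\in N_C\}\in\mathfrak M(X).
\]
On $\overline{D(T)}$ the product of the first two coordinates vanishes. But
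$(1,0,x_0)\in D(T)$, and $(0,-1,0)\in D(T)$ because $f$ has a continuous affine
minorant. Hence $\overline{D(T)}$ is not convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may suppose that $X$ is infinite-dimensional. By Proposition \ref{red} and
the implications recalled in Section 1, some closed subspace $E$ of codimension
at most $2$ satisfies (P). By Theorem \ref{core}, $E$ has a bounded absorbing
set. Its closed absolutely convex hull is a bounded barrel in $E$. By
Lemma \ref{discs}, this barrel has a complete gauge, absorbs all bounded sets,
and is absorbed by all barrels.

Its product $U$ with a ball in a complement of $E$ has the same properties in
$X$. Barrels form a base of neighborhoods of $0$ for $\beta(X,X^*)$, so the
gauge of $U$ defines that topology. If $X$ is quasi-barreled, then $U$ is a
bounded neighborhood of $0$ in $X$.
\end{proof}

Corollary \ref{cor} follows, because reflexive spaces are barreled and the
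converse implications are Rockafellar's theorems \cite{R1,R2}. By
\cite[Theorem 9]{V1}, the word ``identifiable'' in (I) may be replaced by
``locatable'' or ``locally-NI'' in both results.

We finish by showing that a set-theoretic hypothesis cannot be avoided. We use
the following fact on walks on ordinals (see \cite[Sections 6.3 and 7.1]{T2}).
If $\kappa>\omega_1$ is regular and the square principle $\square(\kappa)$
holds, then there are integers $\rho(\xi,\alpha)\ge0$, $\xi<\alpha<\kappa$, such
that
\begin{itemize}
\item[(a)] $\sup_{\xi<\alpha}|\rho(\xi,\alpha)-\rho(\xi,\beta)|<\infty$ for
$\alpha<\beta<\kappa$;
\item[(b)] $\rho$ is unbounded on the pairs from any unbounded subset of $\kappa$.
\end{itemize}

\begin{proposition}\label{ex}
Let $\lambda=\lambda^{\aleph_0}$ be an infinite cardinal and assume
$\square(\lambda^+)$. Then some reflexive LCS satisfies \emph{(S)} and has no
bounded absorbing set.
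\end{proposition}

\begin{proof}
Let $\kappa=\lambda^+$. For $\alpha<\kappa$, let $X_\alpha$ be the Hilbert space
of those $x\in\mathbb R^\kappa$ that are supported in $\alpha$ and satisfy
$\sum_{\xi<\alpha}4^{\rho(\xi,\alpha)}x_\xi^2<\infty$. Its dual $Y_\alpha$ is
defined in the same way with the weights $4^{-\rho(\xi,\alpha)}$. By (a), both
families increase. Give $X=\bigcup X_\alpha$ and $Y=\bigcup Y_\alpha$ the
inductive limit topologies, which are barreled.

A continuous linear form on $X$ is a vector of $\mathbb R^\kappa$ whose
restriction to each $\alpha$ lies in $Y_\alpha$. Since
$\operatorname{cf}\kappa>\omega_1$, its support is countable. So $X^*=Y$, and
likewise $Y^*=X$. As both spaces are barreled, $X$ is reflexive.

If $X$ had a bounded absorbing set, then the unit vectors indexed by some
unbounded $W\subset\kappa$ would form a bounded set. By the uniform boundedness
principle in $X_\beta$, the number $\sup_{\xi\in W\cap\beta}\rho(\xi,\beta)$
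would be finite for each $\beta$. It would then be constant for $\beta$ in an
unbounded subset of $W$, contrary to (b).

Let $A,B\in\mathfrak M(X)$, let $(x_0,y_0)\in A$ with
$x_0\in\operatorname{int}D(B)$, and let $z$ be m.r.\ to $A+B$. The sets
$Z_\alpha=X_\alpha\times Y_\alpha$ have size at most $\lambda$. So there is a
strictly increasing sequence $(\alpha_i)_{i<\omega_1}$ in $\kappa$, with
$z,(x_0,y_0)\in Z_{\alpha_0}$, such that for $T=A,B$ and all $i$
\begin{itemize}
\item no element of $Z_{\alpha_i}\setminus T$ is m.r.\ to $T\cap Z_{\alpha_{i+1}}$;
\item $D(T)\cap X_{\alpha_i}\subset D(T\cap Z_{\alpha_{i+1}})$.
\end{itemize}
Let $\delta=\sup_i\alpha_i$. Supports are countable, so (a) gives
$Z_\delta=\bigcup_iZ_{\alpha_i}$. Hence $A\cap Z_\delta$ and $B\cap Z_\delta$ are
maximal monotone on the Hilbert space $X_\delta$, and
$D(B\cap Z_\delta)=D(B)\cap X_\delta$ is a neighborhood of $x_0$ there. By
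\cite{R2} their sum is maximal monotone, so it contains $z$. Thus $z\in A+B$.
\end{proof}

\begin{remark}\label{ind}
The hypothesis of Proposition \ref{ex} holds in the constructible universe,
where Jensen's stronger principle $\square_\lambda$ is true \cite{Je}. So,
granted the consistency of a supercompact cardinal, the statement \emph{every
barreled space satisfying the sum theorem is a Banach space} is independent of
ZFC. Some large cardinal is necessary: the statement implies that
$\square_\lambda$ fails at the singular strong limit cardinal
$\lambda=\beth_{\omega_1}$, and by Steel's theorem \cite{S} this implies the
axiom of determinacy in $L(\mathbb R)$.
\end{remark}

\section{Open problems}
\begin{enumerate}
\item Does Theorem \ref{core} follow from the P-ideal dichotomy together with
Martin's axiom?
\item Is Theorem \ref{main}, restricted to separable spaces, consistent
relative to ZFC alone?
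\item Assume PFA. If every non-empty closed convex proper subset of a barreled
space $X$ has a support point, must $X$ be a Banach space?
\end{enumerate}

\end{document}
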